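# A SHORT PROOF OF SHARP ADAPTATION ON THE SOBOLEV CLASSES, IN SUP-NORM AND AT A POINT

Claude

*Autonomous unpublished manuscript*

A function from a periodic Sobolev class of known radius is observed in Gaussian white noise. Its smoothness is an unknown element of a finite, sufficiently separated grid whose lower end exceeds $1/2$ and whose upper end grows slowly. Tsybakov (1998) found the exact asymptotics of the adaptive risk under power losses, in sup-norm and at a point. A short self-contained proof is given, for the same estimator and under the same assumptions. The upper bound is reduced to one inequality that holds on every sample path. The lower bound is obtained by applying Hölder's inequality to shifts of the estimator's own kernel.

*AMS subject classifications.* 62G05, 62G20.

*Key words and phrases.* Adaptive estimation, exact constants, Lepski's method, Sobolev class, white noise model.

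## 1. Introduction.

In adaptive estimation one seeks a single procedure that performs well on every member of a scale of smoothness classes. Rates of convergence are known for many such problems, and exact constants for few. Lepski (1990) and Brown and Low (1996) showed that adaptation at a point costs a logarithmic factor. Lepski and Spokoiny (1997) found the corresponding constant for Hölder smoothness up to 2. For known Hölder smoothness, the sup-norm constant is due to Korostelev (1993) and Donoho (1994).

The Sobolev scale was treated by Tsybakov (1998), cited below as [T]. The main theorem of [T] states that a spline-type estimator, tuned by Lepski's rule, attains the exact adaptive constant in sup-norm. A companion theorem does the same at a point. The pointwise result was carried over to densities by Butucea (2001) and to general linear functionals by Klemelä and Tsybakov (2001). We know of no later proof of the sup-norm theorem. The argument of [T] rests on ten lemmas, four propositions and a general theorem on lower bounds.

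We give a shorter proof, which treats both risks at once. It differs from the original in four ways.

(1) In [T] the probability of each underestimate of the smoothness is bounded, and is then weighed against the loss by means of a second family of thresholds. We use one random variable instead, the largest overshoot of the noise over its threshold. Up to logarithms it has the parametric order $\varepsilon$, and whenever the rule stops too early it bounds the whole loss.

(2) For the lower bound, [T] cuts off an extremal function on the line to obtain disjoint supports. One must then verify that the result stays in the class, for fractional and unbounded smoothness. We use the periodic kernel of the estimator without any cutoff. Its shifts overlap, but a bound on their inner products is all that is needed.

(3) The supremum of the noise is bounded by Jensen's inequality, in place of the Rice formula.

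(4) The assumption on the grid separates neighboring bandwidths by more than any power of $\log(1/\varepsilon)$. Most estimates can therefore be made up to such powers.

The same lemmas give the other three theorems of [T] in a few lines each, and we include them. Theorems 1–5 below are numbered as in [T]. All of them assume the grid condition (3.1). Theorem 5 and the last part of Theorem 3 also require that the grid be not too sparse. Theorem 4 uses the convention stated after Definition 3.

Several ingredients are borrowed. An overshoot variable appears in the oracle inequalities of Goldenshluger and Lepski (2011), and remainders of a similar kind in Laurent, Ludeña and Prieur (2008); those inequalities lose a constant factor. The evaluation of the bias at a nonrandom point, in Case 3 of Section 6, is taken from (6.22) of [T]. That one function serves both as kernel and as least favorable signal is the duality of optimal recovery [Donoho (1994)]. Lemma 5 is a relative of the constrained risk inequality [Brown and Low (1996), Duchi and Ruan (2018)], with a Rényi divergence in place of $\chi^2$ [cf. Esposito, Vandenbroucque and Gastpar (2023)]. Lemma 3 combines the factorization method of Da Prato, Kwapień and Zabczyk (1987) with the Donsker–Varadhan inequality, as used in PAC-Bayesian bounds [see Alquier (2021)]. No result of these papers is needed in the proofs.

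## 2. The model and definitions.

We observe
$$dY(t)=f(t)\,dt+\varepsilon\,dW(t),\qquad 0\le t\le1,$$
where $W$ is a standard Wiener process. Write $P_f$ and $E_f$ for the law of $Y$ and its expectation, and put $e_m(t)=e^{2\pi imt}$. Fix $L>0$. For $\beta>1/2$ let
$$W_\beta=\Big\{f=\sum_{m\in\mathbb Z}c_me_m\ \text{real}:\ \sum_m|2\pi m|^{2\beta}|c_m|^2\le L^2\Big\}.$$
This is the class of [T] in complex notation. Its elements are continuous and 1-periodic, and $W_\beta\subset W_\gamma$ for $\gamma<\beta$.

The two problems are indexed by $d\in\{0,1\}$. In the sup-norm problem, $d=1$ and $I=[0,1]$. In the pointwise problem, $d=0$ and $I=\{x_0\}$ with $x_0\in(0,1)$. Fix $p>0$ and set
$$\|g\|=\sup_{t\in I}|g(t)|,\qquad \mathscr R_\beta(T)=\sup_{f\in W_\beta}E_f\|T-f\|^p .$$
The smoothness ranges over a finite set $B$, with smallest element $\beta_1$ and largest element $\beta^*$. All limits are taken as $\varepsilon\to0$, and $\inf_T$ extends over all estimators.

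**Definition 1.** An estimator $T^*$ is *asymptotically exact adaptive* with normalization $(\psi_\beta)$ if $\psi_\beta^p$ has the order of the minimax risk $\inf_T\mathscr R_\beta(T)$ for each $\beta$, and
$$\lim\,\inf_T\max_{\beta\in B}\psi_\beta^{-p}\mathscr R_\beta(T)=\lim\,\max_{\beta\in B}\psi_\beta^{-p}\mathscr R_\beta(T^*)<\infty .$$

**Definition 2.** For $d=1$, the *loss of efficiency* is
$$\mathrm{LEF}=\inf_T\max_{\beta\in B}\Big(\mathscr R_\beta(T)\big/\inf_{T'}\mathscr R_\beta(T')\Big)^{1/p}.$$

**Definition 3.** A family of positive numbers $S_\beta=S_\beta(\varepsilon)$ is *attainable* if $\max_{\beta\in B}S_\beta^{-p}\mathscr R_\beta(T)=O(1)$ for some estimator $T$. An attainable family $(\psi_\beta)$ is an *adaptive rate* if, whenever $(S_\beta)$ is attainable and $S_{\beta'}/\psi_{\beta'}\to0$ for some $\beta'\in B$, there is $\beta''\in B$ with
$$(S_{\beta'}/\psi_{\beta'})(S_{\beta''}/\psi_{\beta''})\to\infty .$$

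The set $B$ will depend on $\varepsilon$. As in the proof of Theorem 4 of [T], the index $\beta'$ is understood to be either a fixed number or $\beta^*$.

## 3. Sup-norm adaptation and the loss of efficiency.

Put $\ell=\log(1/\varepsilon)$. The number $\beta_1>1/2$ is fixed, while the other points of $B$ may depend on $\varepsilon$. Distinct points of $B$ are at least $\Delta=\Delta_\varepsilon>0$ apart, and
$$\beta^*\to\infty,\qquad \Delta=O(1),\qquad \nu:=\frac{\Delta\,\ell}{(\beta^*)^2\log\ell}\to\infty. \tag{3.1}$$
Replacing $\Delta$ by $\min(\Delta,1/2)$ preserves (3.1), so we take $\Delta\le1/2$.

Let $\alpha=p+2d$ and
$$v_\beta^2=\frac1\pi\int_0^\infty\frac{dy}{(1+y^{2\beta})^2},\qquad b_\beta^2=\frac1\pi\int_0^\infty\frac{y^{2\beta}\,dy}{(1+y^{2\beta})^2}.$$
Define $u_\beta>0$ and the bandwidth $h_\beta>0$ by
$$u_\beta^2=\alpha\ell/\beta,\qquad (2\beta-1)L^2h_\beta^{2\beta}=\varepsilon^2u_\beta^2. \tag{3.2}$$
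The noise level, the threshold, the bias bound and the normalization are, respectively,
$$\sigma_\beta=v_\beta\varepsilon h_\beta^{-1/2},\qquad \eta_\beta=u_\beta\sigma_\beta,\qquad \rho_\beta=Lb_\beta h_\beta^{\beta-1/2},\qquad \psi_\beta=\rho_\beta+\eta_\beta. \tag{3.3}$$
By (5.1) below, $\eta_\beta=(2\beta-1)\rho_\beta$. Therefore
$$\psi_\beta=2\beta\rho_\beta=b_\beta(2\beta)^{(2\beta+1)/4\beta}L^{1/2\beta}\Big(\frac{2\alpha\,\varepsilon^2\ell}{2\beta-1}\Big)^{(2\beta-1)/4\beta},$$
which is the normalization of [T].

For $d=0$ the index $\beta^*$ is *exceptional*. For it we set $h_{\beta^*}=\varepsilon^{1/\beta^*}$ and $\psi_{\beta^*}=\varepsilon^{1-1/(2\beta^*)}$, and keep the formulas for $u,\sigma,\eta,\rho$. All other indices are called *ordinary*. In particular, every index is ordinary when $d=1$.

Let $N$ be the least even integer with $N\ge\varepsilon^{-2/\min(1,\beta_1-1/2)}$. The linear estimators are
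$$\hat f_\beta=\sum_{|m|\le N/2}w_m\Big(\int_0^1\bar e_m\,dY\Big)e_m,\qquad w_m=\frac1{1+y_m^{2\beta}},\qquad y_m=2\pi|m|h_\beta .$$
The rule of Lepski (1990, 1991) selects
$$\hat\beta=\max\big\{\beta\in B:\ \|\hat f_\beta-\hat f_\gamma\|\le\eta_\gamma\ \text{ for all }\gamma\in B,\ \gamma\le\beta\big\},\qquad f^*=\hat f_{\hat\beta}. \tag{3.4}$$
This is the estimator (3.4) of [T].

**Theorem 1.** *Let $d=1$ and $p>0$, and assume (3.1). Then $f^*$ is asymptotically exact adaptive, and*
$$\lim\,\inf_T\max_{\beta\in B}\psi_\beta^{-p}\mathscr R_\beta(T)=\lim\,\max_{\beta\in B}\psi_\beta^{-p}\mathscr R_\beta(f^*)=1 .$$

For $d=1$, let $\hat f^\circ_\beta$ and $\psi^\circ_\beta$ be defined like $\hat f_\beta$ and $\psi_\beta$, but with $\alpha=2$. Then
$$\psi_\beta/\psi_\beta^\circ=(1+p/2)^{1/2-1/(4\beta)}. \tag{3.5}$$

**Theorem 2.** *Let $d=1$ and $p>0$, and assume (3.1). Uniformly in $\beta\in B$,*
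$$\mathscr R_\beta(\hat f_\beta^\circ)\le(1+o(1))(\psi_\beta^\circ)^p, \tag{3.6}$$
$$\inf_T\mathscr R_\beta(T)\ge(1-o(1))(\psi_\beta^\circ/2)^p. \tag{3.7}$$

**Theorem 3.** *Under the same assumptions,*
$$(1+p/2)^{1/2-1/(4\beta_1)}-o(1)\le\mathrm{LEF}\le\sqrt{2(p+2)}+o(1).$$
*The lower bound improves to $(1+p/2)^{1/2}-o(1)$ if*
$$\max\{\beta\in B:\beta\le t\beta^*\}\to\infty\quad\text{for every }0<t\le1. \tag{3.8}$$

The upper bounds in Theorems 1 and 2 are proved in Section 6. The lower bounds and Theorem 3 are proved in Section 7.

## 4. Adaptation at a point.

Let $B_-=B\setminus\{\beta^*\}$. For known $\beta$, the minimax rate at a point is $\varepsilon^{1-1/(2\beta)}$ [Donoho and Low (1992)].

**Theorem 4.** *Let $d=0$ and $p>0$, and assume (3.1). The family $(\varepsilon^{1-1/(2\beta)})_{\beta\in B}$ is not attainable. The family $(\psi_\beta)_{\beta\in B}$ is an adaptive rate.*

**Theorem 5.** *Let $d=0$ and $p>0$. Assume (3.1) and $\max B_-\to\infty$. Then $f^*$ attains the adaptive rate $(\psi_\beta)_{\beta\in B}$, and*
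$$\lim\,\inf_T\max_{\beta\in B_-}\psi_\beta^{-p}\mathscr R_\beta(T)=\lim\,\max_{\beta\in B_-}\psi_\beta^{-p}\mathscr R_\beta(f^*)=1 .$$

In [T] this is stated under (3.8), which implies $\max B_-\to\infty$.

## 5. Lemmas.

From now on $\varepsilon$ is small enough. All estimates are uniform in the indices from $B$, in $f$ and in $T$. The constants $c,C>0$ may depend on $p,L,\beta_1$ and on a fixed parameter $\delta$. We write

- $a\preceq b$ if $a\le\ell^Cb$ for some $C$;
- $a\approx b$ if $a\preceq b$ and $b\preceq a$;
- $a\ll b$ if $a\le\ell^{-k}b$ for every fixed $k$, once $\varepsilon$ is small.

The subscript $\beta$ is dropped when only one index is involved. Put
$$n_\beta=\varepsilon^{-1/\beta},\qquad V=\sum_{m\in\mathbb Z}w_m^2,\qquad U=\sum_{m\in\mathbb Z}w_m(1-w_m).$$
Thus $e^{u^2/2}=n^{\alpha/2}$. Lemmas 1–4 hold with any fixed $\alpha>0$ in (3.2).

**Lemma 1.** *We have*
$$v^2=(2\beta-1)b^2,\qquad 1/(4\pi)\le v^2\le2/\pi, \tag{5.1}$$
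$$\operatorname{card}B\le\ell,\qquad \alpha\sqrt\ell\le u^2\le2\alpha\ell,\qquad n\ge n^\Delta\gg1, \tag{5.2}$$
$$h\approx1/n,\qquad \sigma\approx\eta\approx\rho\approx\psi\approx\varepsilon n^{1/2},\qquad \eta_\beta\ll\eta_\gamma\ \text{ for }\gamma<\beta, \tag{5.3}$$
$$V=(1+o(1/\ell))\,v^2/h,\qquad U=(1+o(1/\ell))\,b^2/h. \tag{5.4}$$

*Proof.* The function $w(y)=1/(1+y^{2\beta})$ satisfies $-yw'=2\beta w(1-w)$. Integration by parts gives $v^2+b^2=2\beta b^2$. The bounds on $v^2$ follow by splitting its integral at 1.

By (3.1), $\beta^*\le\sqrt\ell$ and $1+\beta^*/\Delta\le\ell$. Moreover, $\log n_\beta^\Delta$ and $\log(n_\gamma/n_\beta)$, for $\gamma<\beta$, are both at least $\Delta\ell/(\beta^*)^2=\nu\log\ell$. This gives (5.2) and $n_\beta\ll n_\gamma$. By definition $h^\beta\approx\varepsilon$, and $\beta>1/2$, so $h\approx1/n$. Now (5.3) follows from (3.3) and (5.1).

Finally, for an even function that decreases from 1 on $[0,\infty)$, the sum over $\mathbb Z$ and the integral over $\mathbb R$ differ by at most 1. Hence $|V-v^2/h|\le1$ and $|U+V-(v^2+b^2)/h|\le1$. Since $v^2/h\approx b^2/h\approx n\gg1$, we get (5.4). □

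Write $\hat f_\beta-f=R_\beta+Z_\beta$, where $R_\beta=E_f\hat f_\beta-f$. The centered Gaussian process $Z_\beta$ does not depend on $f$. By (5.4),
$$\operatorname{Var}Z_\beta(t)\le\varepsilon^2V\le(1+1/\ell)\sigma_\beta^2. \tag{5.5}$$
The next three lemmas are proved in the Appendix.

**Lemma 2.** *Let $\beta\in B$ and $f\in W_\beta$. Then $\|R_\beta\|\le(1+o(1))\rho_\beta$, and $\|R_\gamma\|\ll\eta_\gamma$ for $\gamma\in B$, $\gamma<\beta$.*

**Lemma 3.** *For $\beta\in B$ and $\theta\ge0$,*
$$E(\|Z\|-\theta\eta)_+^p\preceq\sigma^p\,n^{d+\alpha/2-\theta\alpha}.$$

The lower bounds use the kernel of $\hat f_\beta$, with all frequencies kept and suitably scaled:
$$g=Lh^\beta U^{-1/2}\sum_{m\in\mathbb Z}w_me_m .$$
Below, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $L_2[0,1]$.

**Lemma 4.** (i) *For $\beta\in B$, all shifts of $g$ belong to $W_\beta$. Moreover, $g(0)\ge\|g\|_2\sqrt V$ and $\|g\|_2/\varepsilon\to\infty$.*

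(ii) *If $\beta$ is ordinary, then $g(0)=(1+o(1))\psi$ and $\|g\|_2^2=\varepsilon^2(u^2+o(1))$.*

(iii) *If $\beta$ is ordinary and $M=\lfloor V/u^2\rfloor$, then $M\approx n$ and, for $j=1,\dots,M-1$,*
$$|g(j/M)|\le g(0)/u^2,\qquad |\langle g,g(\cdot-j/M)\rangle|\le\varepsilon^2 .$$

## 6. Proofs of the upper bounds.

**Proposition 1.** *For $d\in\{0,1\}$, uniformly over ordinary $\beta$, we have $\mathscr R_\beta(f^*)\le(1+o(1))\psi_\beta^p$. For the exceptional index, $\mathscr R_{\beta^*}(f^*)\le C\psi_{\beta^*}^p$.*

*Proof.* Define the overshoot
$$\zeta=\max_{\gamma\in B}\big(\|Z_\gamma\|-(1-1/\ell)\eta_\gamma\big)_+ .$$
Thus
$$\|Z_\gamma\|\le(1-1/\ell)\eta_\gamma+\zeta\qquad\text{for all }\gamma\in B. \tag{6.1}$$
Apply Lemma 3 with $\theta=1-1/\ell$, and note that $n_\gamma^{\alpha/\ell}\le C$. Since $\alpha=p+2d$, the powers of $n_\gamma$ cancel:
$$E\zeta^p\preceq\sum_{\gamma\in B}\varepsilon^pn_\gamma^{p/2+d-\alpha/2}\preceq\varepsilon^p. \tag{6.2}$$

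Fix $\beta\in B$ and $f\in W_\beta$. For each $\gamma\in B$, choose a nonrandom point $\tau_\gamma\in I$ with $|R_\gamma(\tau_\gamma)|=\|R_\gamma\|$, and put $\chi=\max_{\gamma\in B}|Z_\beta(\tau_\gamma)|$. With $q=\max(p,8)$, (5.2) and (5.5) give $E\chi^q\le C\ell\sigma_\beta^q$. Since $u_\beta\ge c\ell^{1/4}$,
$$(E\chi^p)^{1/p}\le C\ell^{1/8}\sigma_\beta=o(\eta_\beta). \tag{6.3}$$
We claim that, for ordinary $\beta$ and on every sample path,
$$\|f^*-f\|\le(1+o(1))\psi_\beta+\chi+9\ell\zeta, \tag{6.4}$$
where the $o(1)$ is nonrandom.

*Case 1: $\hat\beta<\beta$.* Let $\gamma'\le\beta$ be the successor of $\hat\beta$ in $B$. It fails the test in (3.4), so $\|\hat f_{\gamma'}-\hat f_\gamma\|>\eta_\gamma$ for some $\gamma\le\hat\beta$. By Lemma 2 and (5.3),
$$\|R_\gamma\|+\|R_{\gamma'}\|+\eta_{\gamma'}\le\eta_\gamma/(2\ell).$$
Using (6.1) for $\gamma$ and $\gamma'$, we obtain
$$\eta_\gamma<\|\hat f_{\gamma'}-\hat f_\gamma\|\le\eta_\gamma/(2\ell)+(1-1/\ell)\eta_\gamma+2\zeta .$$
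Hence $\eta_{\hat\beta}\le\eta_\gamma\le4\ell\zeta$, and
$$\|f^*-f\|\le\|R_{\hat\beta}\|+\|Z_{\hat\beta}\|\le2\eta_{\hat\beta}+\zeta\le9\ell\zeta .$$

*Case 2: $\hat\beta=\beta$.* By Lemma 2 and (6.1),
$$\|f^*-f\|\le\|R_\beta\|+\|Z_\beta\|\le(1+o(1))\rho_\beta+\eta_\beta+\zeta .$$

*Case 3: $\hat\beta=\gamma>\beta$.* By (3.4), $\|\hat f_\gamma-\hat f_\beta\|\le\eta_\beta$. Evaluate the identity
$$R_\gamma=(\hat f_\gamma-\hat f_\beta)+R_\beta+Z_\beta-Z_\gamma$$
at $\tau_\gamma$. This gives $\|R_\gamma\|\le\eta_\beta+\|R_\beta\|+\chi+\|Z_\gamma\|$, and so
$$\|f^*-f\|\le\|R_\gamma\|+\|Z_\gamma\|\le\eta_\beta+(1+o(1))\rho_\beta+\chi+2\eta_\gamma+2\zeta .$$
Since $\eta_\gamma\ll\eta_\beta$, the claim (6.4) follows.

By (6.2), (6.3) and $\varepsilon\ll\psi_\beta$, the last two terms of (6.4) have $p$th moments $o(\psi_\beta^p)$. The first assertion now follows from Minkowski's inequality, or from subadditivity of $x^p$ if $p<1$.

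For the exceptional index, Case 3 cannot occur. Cases 1 and 2 give
$$\|f^*-f\|\le2\rho_{\beta^*}+|Z_{\beta^*}(x_0)|+9\ell\zeta .$$
Here $\rho_{\beta^*}=Lb_{\beta^*}\psi_{\beta^*}$ and $\sigma_{\beta^*}=v_{\beta^*}\psi_{\beta^*}$. It remains to apply (5.1), (5.5) and (6.2). □

This proves the upper bounds in Theorems 1 and 5, and the attainability of $(\psi_\beta)$ in Theorem 4.

*Proof of (3.6).* Take $\alpha=2$ and $d=1$, and fix $\delta>0$. By Lemma 2,
$$\|\hat f_\beta^\circ-f\|\le(1+\delta)\psi^\circ_\beta+\big(\|Z\|-(1+\delta)\eta\big)_+ .$$
By Lemma 3, the $p$th moment of the last term is $\preceq\sigma^pn^{-2\delta}\ll(\psi_\beta^\circ)^p$. Let $\delta\to0$. □

## 7. Proofs of the lower bounds.

Fix $\delta\in(0,1/3)$ and let $\beta$ be ordinary. If $d=1$, put $M=\lfloor V/u^2\rfloor$ and $t_k=k/M$. If $d=0$, put $M=1$ and $t_1=x_0$. Define
$$f_k=(1-\delta)\,g(\cdot-t_k),\qquad k=1,\dots,M.$$
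By Lemma 4, these functions lie in $W_\beta$ and satisfy the assumptions of Lemma 5 of the Appendix with $r=(1-\delta)\|g\|_2/\varepsilon$. Since $(1+\delta)(1-\delta)^2\le1-\delta$, Lemma 4 also gives
$$M\approx n^d,\qquad e^{(1+\delta)r^2/2}\le Cn^{(1-\delta)\alpha/2},\qquad f_k(t_k)=(1-\delta+o(1))\psi. \tag{7.1}$$

The next statement says that an estimator which is accurate at $f=0$ cannot improve on $\psi_\beta$.

**Proposition 2.** *Fix $\delta\in(0,1/3)$. For all small $\varepsilon$, every ordinary $\beta$ and every estimator $T$,*
$$E_0\|T\|^p\le\varepsilon^pn_\beta^{p\delta/4}\quad\Longrightarrow\quad\mathscr R_\beta(T)\ge(1-3\delta)^p\psi_\beta^p .$$

*Proof.* Let $A=\{\|T\|>\delta\psi\}$. Markov's inequality and (5.3) give $P_0(A)\preceq n^{-p/2+p\delta/4}$. By (7.1) and $\alpha=p+2d$,
$$e^{(1+\delta)r^2/2}/M\preceq n^{(1-\delta)p/2}.$$
Lemma 5 with $s=\delta$ therefore yields
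$$\min_kP_{f_k}(A)^{1+1/\delta}\preceq n^{-p/2+p\delta/4+(1-\delta)p/2}=n^{-p\delta/4}\ll1 .$$
Outside $A$ we have $\|T-f_k\|\ge f_k(t_k)-\delta\psi=(1-2\delta+o(1))\psi$. For the minimizing $k$, this event has $P_{f_k}$-probability $1-o(1)$. □

Let $K$ be a constant and $\bar\beta\in B$. The hypothesis of Proposition 2 holds whenever
$$\mathscr R_{\bar\beta}(T)\le K\psi_{\bar\beta}^p\qquad\text{and}\qquad\beta\le\delta\bar\beta/4. \tag{7.2}$$
Indeed, $0\in W_{\bar\beta}$, so that $E_0\|T\|^p\preceq\varepsilon^pn_{\bar\beta}^{p/2}\le\varepsilon^pn_\beta^{p\delta/8}$.

*Proof of the lower bounds in Theorems 1 and 5.* Let $\bar\beta$ be the largest ordinary index. In both theorems $\bar\beta\to\infty$. For any $T$, either $\mathscr R_{\bar\beta}(T)>\psi_{\bar\beta}^p$, or (7.2) holds with $\beta=\beta_1$ and $K=1$. In both cases the maximum of $\psi_\beta^{-p}\mathscr R_\beta(T)$ over ordinary $\beta$ is at least $(1-3\delta)^p$. Let $\delta\to0$. □

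*Proof of (3.7).* Construct the $f_k$ with $\alpha=2$ and $d=1$. By Lemma 4, for $j\ne k$,
$$\|f_j-f_k\|\ge(1-\delta)(1-u^{-2})g(0)\ge(1-2\delta)\psi^\circ .$$
The events $A_k=\{\|T-f_k\|<(1-2\delta)\psi^\circ/2\}$ are thus disjoint, and $P_0(A_k)\le1/M$ for some $k$. Apply Lemma 5 to this single function $f_k$, with $s=\delta$. By (7.1),
$$P_{f_k}(A_k)^{1+1/\delta}\preceq n^{1-\delta}/M\ll1 .$$
Hence $\mathscr R_\beta(T)\ge(1-o(1))\big((1-2\delta)\psi^\circ/2\big)^p$. Let $\delta\to0$. □

By (3.5), (3.7) and Proposition 1, $\psi_\beta^p$ has the order of the minimax risk on $W_\beta$ when $d=1$. This completes the proof of Theorem 1.

*Proof of Theorem 3.* The upper bound follows from Proposition 1, (3.7) and (3.5). For the lower bound we may therefore restrict attention to estimators whose ratio in Definition 2 is at most $\sqrt{2(p+2)}+1$. By (3.6), they satisfy $\mathscr R_{\beta^*}(T)\le K\psi_{\beta^*}^p$ for a constant $K$. Let $\beta$ be the largest point of $B$ not exceeding $\delta\beta^*/4$. Then (7.2) holds, and Proposition 2, (3.6) and (3.5) give
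$$\mathrm{LEF}\ge(1-3\delta-o(1))(1+p/2)^{1/2-1/(4\beta)}.$$
Here $\beta\ge\beta_1$, and $\beta\to\infty$ under (3.8). Let $\delta\to0$. □

*Proof of Theorem 4.* We first show that
$$\inf_T\mathscr R_\beta(T)\ge c\,\sigma_\beta^p\qquad\text{for all }\beta\in B. \tag{7.3}$$
Let $f=\varepsilon g(\cdot-x_0)/\|g\|_2$. By Lemma 4(i) and (5.4), $f\in W_\beta$ and $f(x_0)\ge\varepsilon\sqrt V\ge\sigma/2$. For $A=\{|T(x_0)|>\sigma/4\}$, Lemma 5 with $M=r=s=1$ gives $P_f(A)^2\le4eP_0(A)$. So either $P_0(A)\ge1/(16e)$ or $P_f(A)\le1/2$. In both cases $\mathscr R_\beta(T)\ge c\sigma^p$.

Now let $T$ attain $(S_\beta)$, and suppose that $S_{\beta'}/\psi_{\beta'}\to0$. By (7.3), $S_\beta/\sigma_\beta$ is bounded away from zero. This excludes $\beta'=\beta^*$, because $\sigma_{\beta^*}=v_{\beta^*}\psi_{\beta^*}$. It also shows that $\psi_{\beta'}\preceq S_{\beta'}$.

Thus $\beta'$ is a fixed number, and $\mathscr R_{\beta'}(T)=o(\psi_{\beta'}^p)$. Proposition 2 with $\delta=1/4$ then forces $E_0\|T\|^p>\varepsilon^pn_{\beta'}^{p/16}$. Since $0\in W_{\beta^*}$, we obtain
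$$\varepsilon^{-1/(16\beta')+1/(2\beta^*)}\preceq S_{\beta^*}/\psi_{\beta^*}.$$
The left side is $\gg1$, so the condition of Definition 3 holds with $\beta''=\beta^*$.

Finally, $S_\beta=\varepsilon^{1-1/(2\beta)}$ satisfies $S_{\beta_1}/\psi_{\beta_1}\to0$ and $S_{\beta^*}/\psi_{\beta^*}=1$. By the last display, this family is not attainable. □

This also completes the proof of Theorem 5.

## APPENDIX

### A1. An inequality for mixtures.

**Lemma 5.** *Let $f_1,\dots,f_M\in L_2[0,1]$ satisfy $\|f_k\|_2=\varepsilon r$ for all $k$, and $\langle f_j,f_k\rangle\le\varepsilon^2$ for $j\ne k$. Then, for every event $A$ and every $0<s\le1$,*
$$\min_kP_{f_k}(A)^{1+1/s}\le4^{1/s}P_0(A)\max\big\{1,\ e^{(1+s)r^2/2}/M\big\}.$$

*Proof.* Let $H$ denote the last maximum. By the Cameron–Martin formula,
$$\Lambda_k:=\frac{dP_{f_k}}{dP_0}=\exp\Big(\varepsilon^{-2}\int_0^1 f_k\,dY-\frac{r^2}2\Big).$$
Hence $E_{f_j}\Lambda_j^s=e^{s(1+s)r^2/2}$, and $E_{f_j}\Lambda_k=\exp(\langle f_j,f_k\rangle/\varepsilon^2)\le e$ for $k\ne j$.

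Put $\Lambda=M^{-1}\sum_k\Lambda_k$. Since $x^s$ is subadditive and concave,
$$E_{f_j}\Lambda^s\le M^{-s}E_{f_j}\Lambda_j^s+\Big(M^{-1}\sum_{k\ne j}E_{f_j}\Lambda_k\Big)^s\le H^s+e\le4H^s .$$
Averaging over $j$ gives $E_0\Lambda^{1+s}\le4H^s$. By Hölder's inequality,
$$\min_kP_{f_k}(A)\le E_0(\Lambda\mathbf 1_A)\le(4H^s)^{1/(1+s)}P_0(A)^{s/(1+s)}.\qquad\square$$

### A2. Proofs of Lemmas 2–4.

*Proof of Lemma 2.* Let $\gamma\le\beta$, and let $h,w_m,y_m,U$ refer to $\gamma$. For $s\in[\gamma,\beta]$ we have $f\in W_s\subset W_{\beta_1}$. By the Cauchy–Schwarz inequality,
$$\|R_\gamma\|\le\sum_{m\ne0}(1-w_m)|c_m|+\sum_{|m|>N/2}|c_m|\le Lh^s\Big(\sum_{m\ne0}(1-w_m)^2y_m^{-2s}\Big)^{1/2}+CN^{1/2-\beta_1}.$$
The last term is at most $C\varepsilon^2\ll\rho_\gamma$.

If $s=\gamma=\beta$, the sum in parentheses equals $U$, and $Lh^\beta\sqrt U=(1+o(1))\rho_\beta$ by (5.4).

If $\gamma<\beta$, take $s=\gamma+\Delta$, so that $\beta_1\le s\le2\gamma$. Since $1-w_m\le\min(1,y_m^{2\gamma})$, each summand is at most $\min(1,y_m^{-2\beta_1})$. The sum is then at most $C/h$. The first term is therefore at most
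$$Ch^{\gamma-1/2+\Delta}\approx\eta_\gamma n_\gamma^{-\Delta}\ll\eta_\gamma.\qquad\square$$

*Proof of Lemma 3.* Put $\lambda=u/\sigma$. Since $x_+^p\le Ce^x$ and $e^{\lambda\eta}=n^\alpha$,
$$E(\|Z\|-\theta\eta)_+^p\le C\lambda^{-p}n^{-\theta\alpha}Ee^{\lambda\|Z\|}.$$
It thus suffices to prove that
$$Ee^{\lambda\|Z\|}\preceq n^de^{u^2/2}. \tag{A.1}$$
For $d=0$ this follows from (5.5) and $u^2\le2\alpha\ell$.

For $d=1$ we write $Z$ as a local average of a process with almost the same variance. Let $D=\ell/h\approx n$, and consider the gamma density
$$\phi(x)=(D/\pi x)^{1/2}e^{-Dx},\qquad x>0.$$
It satisfies $\int_0^\infty\bar e_m\phi=(1+2\pi im/D)^{-1/2}$, with the principal branch of the root. Hence $Z(t)=\int_0^\infty X(t-x)\phi(x)\,dx$, where
$$X(t)=\varepsilon\sum_{|m|\le N/2}w_m(1+2\pi im/D)^{1/2}\Big(\int_0^1\bar e_m\,dW\Big)e_m(t)$$
is a real, 1-periodic, centered Gaussian process. Since $y_mw_m\le1$ and $U\le CV$,
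$$\operatorname{Var}X(t)\le\varepsilon^2\sum_mw_m^2\Big(1+\frac{y_m}\ell\Big)\le\varepsilon^2\Big(V+\frac{U+V}\ell\Big)\le\sigma^2\Big(1+\frac C\ell\Big).$$

Put $\kappa=\int_0^\infty(x+\log\phi(x))\phi(x)\,dx$. By scaling, $\kappa=\log D+O(1)$. Jensen's inequality and periodicity give, for every $t$,
$$\lambda Z(t)-\kappa=\int_0^\infty\phi(x)\log\frac{e^{\lambda X(t-x)-x}}{\phi(x)}\,dx\le\log\int_0^\infty e^{\lambda X(t-x)-x}\,dx\le\log\Big(2\int_0^1e^{\lambda X(x)}\,dx\Big).$$
The right side does not depend on $t$, and the same bound holds for $-Z$ with $-X$. Consequently
$$Ee^{\lambda\|Z\|}\le CD\exp\big(u^2(1+C/\ell)/2\big)\le CDe^{u^2/2},$$
which is (A.1). □

**Remark.** The series that bounds the second spectral moment in (A.14) of [T] converges only for $\beta>3/4$. The proof above does not use that moment, and it applies to all $\beta\ge\beta_1>1/2$.

*Proof of Lemma 4.* Since $y_m^{2\beta}w_m=1-w_m$, the Fourier coefficients of $g$ satisfy $\sum_m|2\pi m|^{2\beta}|c_m|^2=L^2$. So do those of its shifts. Further,
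$$g(0)=Lh^\beta\,\frac{U+V}{\sqrt U},\qquad \|g\|_2^2=L^2h^{2\beta}\,\frac VU ,$$
whence $g(0)\ge\|g\|_2\sqrt V$. By (5.1) and (5.4),
$$g(0)=(1+o(1))\,2\beta\rho,\qquad \|g\|_2^2=(1+o(1/\ell))(2\beta-1)L^2h^{2\beta}.$$
For ordinary $\beta$, this and (3.2) prove (ii), and (i) follows because $u\to\infty$. For the exceptional index, $\|g\|_2^2/\varepsilon^2=(1+o(1))(2\beta^*-1)L^2\to\infty$, which gives (i).

For (iii), $M\approx n$ because $V\approx n\gg u^2$. Let $a_m$ be $w_m$ or $w_m^2$. This sequence is even and decreases from $a_0=1$ to 0 as $|m|$ grows. Summation by parts gives, at $t=j/M$,
$$\Big|\sum_ma_me_m(t)\Big|=\Big|\sum_{k\ge0}(a_k-a_{k+1})\frac{\sin((2k+1)\pi t)}{\sin\pi t}\Big|\le\frac1{\sin\pi t}\le\frac M2\le\frac V{2u^2}.$$
With $a_m=w_m$, this yields $|g(t)|\le g(0)/(2u^2)$. With $a_m=w_m^2$, it yields $|\langle g,g(\cdot-t)\rangle|\le\|g\|_2^2/(2u^2)\le\varepsilon^2$. □
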